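# How much heterogeneity does it take to imitate heteroscedasticity?

Claude

*Autonomous unpublished manuscript*

**Summary.** Suppose that a rare non-null component with variance σ² has been detected in standard normal noise. We ask whether the data could equally have come from a few groups that differ only in their means. For σ > 1 there is a sharp threshold at κ log n groups. Above it, a homoscedastic mixture is indistinguishable from the truth. Below it, a test that uses no model parameters rejects all such mixtures at once. The constant κ is a multiple of the area of a plane region defined by an obstacle problem. It is positive in the detectable region and zero in the undetectable region. It has a closed form next to the linear part of the detection boundary, and vanishes at a different rate along the curved part. For σ < 1, a detectable component cannot be imitated by any number of groups. We also show that the Bayesian information criterion, applied with unit variances when σ > 1, selects {κ + o(1)} log n components.

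*Keywords*: Detection boundary; Finite mixture; Heteroscedasticity; Obstacle problem; Order selection; Sparsity

## 1. Introduction

In large-scale studies, the detection of non-null effects is often followed by an attempt to describe them. A common description sorts the effects into a few sizes, by fitting a mixture of unit-variance normal densities to the z-scores. If the non-null scores really form a single group with a different variance, the fitted groups are artefacts. It is then useful to know whether the data can expose them, and how many will appear.

We use the model of Cai, Jeng and Jin (2011), abbreviated CJJ. The observations $X_1,\dots,X_n$ are independent with density

$$f_n(x)=(1-\varepsilon_n)\phi(x)+\varepsilon_n\phi_\sigma(x-A_n),\qquad \varepsilon_n=n^{-\beta},\qquad \frac{A_n}{\sqrt{2\log n}}\to\alpha. \tag{1}$$

Here $\phi_\sigma$ is the $N(0,\sigma^2)$ density, $\phi=\phi_1$, and $\beta\in(0,1)$, $\alpha\ge0$ and $\sigma>0$ are fixed. The *sparse case* has $\beta>\frac12$ and $\alpha=\sqrt r$ with $0<r<1$. The *dense case* has $\beta<\frac12$ and $\alpha=0$.

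Extending Ingster (1997) and Donoho and Jin (2004), CJJ found when $f_n$ can be told from $\phi$. In the dense case this is possible for every $\sigma\neq1$. In the sparse case it is possible for $r>\rho^*$ and impossible for $r<\rho^*$, where

$$\rho^*(\beta;\sigma)=\begin{cases}(2-\sigma^2)(\beta-\frac12), & \beta\le 1-\sigma^2/4,\\ \{(1-\sigma\sqrt{1-\beta})_+\}^2,&\text{otherwise.}\end{cases}$$

CJJ also observed that a component with $\sigma>1$ arises from a normal continuum of means. This suggests asking how many distinct means produce the same data. Let $\mathcal M_k$ be the set of mixtures $\sum_{j=1}^kw_j\phi(x-\mu_j)$, with arbitrary means and probability weights, and let $\mathcal M_\infty$ be the set of all location mixtures of $\phi$. We test

$$H_0^{(k)}:\ X_i\overset{\text{IID}}{\sim}g\ \text{ for some }g\in\mathcal M_k\qquad\text{against}\qquad H_1^{(n)}:\ X_i\overset{\text{IID}}{\sim}f_n. \tag{2}$$

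The type I error is the supremum over $\mathcal M_k$. We have two aims:

(a) to find the *imitation boundary*, the value of $k$ at which the hypotheses in (2) cease to be separable;

(b) to reach this boundary without knowing $(\beta,\alpha,\sigma)$, and to determine what standard order selection reports.

Later work on sparse mixtures treats general non-null laws and the boundary itself (Cai and Wu, 2014; Ditzhaus and Janssen, 2018; Arias-Castro and Huang, 2020; Kotekal, 2022), and a null with unknown mean (Laurent *et al.*, 2016). In these papers the null does not grow in complexity with $n$.

The closest results concern approximation. Moment matching shows that $O(\log n)$ components imitate a sub-Gaussian location mixture (Ghosal and van der Vaart, 2001; Zhang, 2009). Polyanskiy and Wu (2020) call the number needed the statistical degree. Wu and Verdú (2010) studied a single normal target. Ma *et al.* (2024) corrected their lower bound and determined the degree up to constant factors, for that target and for classes defined by tail conditions. A recent preprint (*Sharp Gaussian approximation on the line*, 2026) obtains sharp rates for fixed target functions, also using positive quadrature.

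For model (1) the known bounds give $O(\log n)$. We obtain the exact constant for all parameter values. To our knowledge, neither this constant nor its relation to the detection boundary has been considered. The difficulty is that the non-null component is masked by the null on one part of the line and dominates on another. The accuracy required of an imitation therefore has a corner, and the problem does not in general reduce to one with a Gaussian weight.

Section 2 gives the imitation boundary and evaluates it near the detection boundary. Section 3 treats order selection, and Section 4 discusses limitations. The theorems are proved in Appendix A and the supporting lemmas in Appendix B.

## 2. Imitation boundary

### 2.1. The constant κ

Write $L=\log n$, $x=s\sqrt{2L}$ and $I(s)=\beta+(s-\alpha)^2/\sigma^2$. Uniformly for bounded $s$, the local signal-to-noise ratio of the non-null component is

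$$\frac{\sqrt n\,\varepsilon_n\phi_\sigma(x-A_n)}{\sqrt{f_n(x)}}=n^{\delta(s)+o(1)}, \tag{3}$$

where

$$\delta=\min(\delta_1,\delta_2),\qquad \delta_1(s)=\frac{1+s^2}{2}-I(s),\qquad \delta_2(s)=\frac{1-I(s)}2 .$$

Detection depends only on the sign of $\delta^*=\max\delta$. In the dense case, $\delta(0)=\frac12-\beta>0$. In the sparse case, the identity $\delta_1=2\delta_2+(s^2-1)/2$ shows that $\delta$ has the sign of $\delta_1$ on $[-1,1]$, whereas $\delta<\delta_2(1)=\delta_1(1)/2$ elsewhere. So $\delta^*$ has the sign of $\max_{|s|\le1}\delta_1$. This maximum is the exponent in equation (61) of CJJ, and it has the sign of $r-\rho^*$.

Imitation depends on the shape of $\delta$ as well as its height. Call a continuous function $d:\mathbb R\to\mathbb R$ a *profile* if it tends to $-\infty$ at $\pm\infty$. Write points of the plane as $z=s+iy$. For $a>0$, let $\mathcal W(d)$ be the set of lower semicontinuous $w:\mathbb C\to[0,\infty]$ such that

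$$\Delta w\le 2a\ \text{ on }\mathbb C,\qquad w\ge d\ \text{ on }\mathbb R .$$

The first condition means that $w-ay^2$ is superharmonic. This set has a least element $u_d$, and the region $D_d=\{u_d>0\}$ is open and bounded (Lemma 2). One may picture a heavy membrane lying on a floor and lifted by a blade of shape $d$. Then $D_d$ is where the membrane leaves the floor. Put

$$\kappa_a(d)=\frac{a}{2\pi}\,\text{area}(D_d).$$

For $\sigma>1$, define

$$\kappa=\kappa_a(\delta),\qquad a=1-1/\sigma^2. \tag{4}$$

Thus $\kappa>0$ if and only if $\delta^*>0$.

### 2.2. The threshold

*Theorem 1.* Let $\sigma>1$, $c>\kappa$ and $k=\lfloor c\log n\rfloor$. There are $\eta>0$ and $g_n\in\mathcal M_k$ such that $n\int(g_n-f_n)^2/f_n\le n^{-\eta}$ for large $n$. Consequently, for every test of (2), the sum of the type I and type II error probabilities is at least $1-o(1)$.

For the converse, let $J$ run over the bins $[jL^{-3},(j+1)L^{-3})$, $j\in\mathbb Z$, that lie in $[-L,L]$, and let $N_J$ be the number of observations in $J$. Reject $H_0^{(k)}$ when

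$$\inf_{g\in\mathcal M_k}\ \max_J\ \Big|\sqrt{N_J}-\Big(n\int_Jg\Big)^{1/2}\Big|>\sqrt{\log n}. \tag{5}$$

This test does not involve $(\beta,\alpha,\sigma)$.

*Theorem 2.* Let $\sigma>1$, $0<c<\kappa$ and $k\le c\log n$. Both error probabilities of test (5) tend to 0.

Let $k_n$ be the least $k$ for which some $g\in\mathcal M_k$ has $n$-fold product within total variation distance $\frac12$ of that of $f_n$. The two theorems give

$$k_n/\log n\to\kappa .$$

When $\sigma=1$, two components suffice. A narrower non-null component behaves quite differently.

*Theorem 3.* Let $\sigma<1$, $\delta^*>0$ and $k=\infty$. Both error probabilities of test (5) tend to 0.

In the undetectable region one component suffices, by theorem 1 of CJJ. On crossing the detection boundary, the number required jumps to infinity if $\sigma<1$, to 2 if $\sigma=1$, and to about $\kappa\log n$ if $\sigma>1$.

### 2.3. Explicit values and behaviour near the detection boundary

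*Theorem 4.*

(a) In the sparse case, let $1<\sigma<\sqrt2$ and $\beta<1-\sigma^2/4$. There is $r_0>\rho^*$ such that, for $\rho^*<r<r_0$,

$$\kappa=\frac{r-\rho^*(\beta;\sigma)}{(2-\sigma^2)\,\operatorname{arcosh}\{1/(\sigma^2-1)\}}.$$

(b) In the sparse case, let $1<\sigma<\sqrt2$ and $\beta>1-\sigma^2/4$, or let $\sigma\ge\sqrt2$ and $\beta>1-1/\sigma^2$. As $r\downarrow\rho^*$,

$$\kappa\sim\frac{\sqrt{1-\beta}}{\sigma-\sqrt{1-\beta}}\cdot\frac{\sqrt r-\sqrt{\rho^*}}{\log\{1/(r-\rho^*)\}}.$$

(c) In the dense case, let $1<\sigma<\sqrt2$ and $1-1/\sigma^2\le\beta<\frac12$. Then

$$\kappa=\frac{\frac12-\beta}{\operatorname{arcosh}\{1/(\sigma^2-1)\}}.$$

The two parts of the detection boundary thus give different rates of onset. On the linear part $\delta$ has a smooth maximum, and on the curved part its maximum is at a corner. The critical value $\sigma=\sqrt2$ of CJJ reappears as the zero of the inverse hyperbolic cosine. Part (c) also shows that $\kappa$ decreases only logarithmically as $\sigma\downarrow1$.

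### 2.4. Why an area appears

The following account is informal. After division by $\phi_\sigma(x-A_n)$, every unit-variance normal density becomes a multiple of a bump $\exp\{-aL(s-t)^2\}$. The task is to approximate the constant 1 by $k$ such bumps, with error below $n^{-\delta(s)}$.

The error is an entire function of size at most about $n^{ay^2}$, and $k$ weights and $k$ locations can give it $2k$ real zeros. Each zero makes such a function small on a region of area $\pi/(aL)$. To meet the tolerance on the real line, these regions must fill $D_\delta$. This leads to (4).

The proofs adapt several known ideas. Bounding the order of a mixture by the rank of a moment matrix goes back to Lindsay (1989), and underlies the lower bounds of Ma *et al.* (2024). Potential theory gives sharp exponents in rational approximation (Gonchar and Rakhmanov, 1989), and is linked to kernels with prescribed zeros by Ross and Witt Nyström (2017). Our count of interpolation points uses the trace method of Landau (1967), which Lev and Ortega-Cerdà (2016) applied to Fekete points, and the local kernel bound of Berman (2004).

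## 3. Order selection

Let $\tilde k$ be the smallest $k$ that test (5) does not reject. This is a lower confidence bound for the order, of the kind studied by Donoho (1988). For $\sigma>1$, Theorems 1 and 2 and the level bound (7) below imply that $\tilde k/\log n\to\kappa$ in probability under $f_n$.

In practice the order is more often chosen by penalized likelihood:

$$\hat k\in\arg\max_{k\ge1}\Big\{\sup_{g\in\mathcal M_k}\sum_{i=1}^n\log g(X_i)-p_nk\Big\}.$$

The Bayesian information criterion has $p_n=\log n$. We put no bound on the order or the means.

*Theorem 5.* Let $\sigma>1$. If $p_n/\log\log n\to\infty$ and $p_n=n^{o(1)}$, then $\hat k/\log n\to\kappa$ in probability under $f_n$.

Penalized likelihood is consistent for correctly specified finite mixtures under regularity conditions (Keribin, 2000). Under misspecification, Cai, Campbell and Broderick (2021) showed that the posterior number of components diverges. Polyanskiy and Wu (2020) showed that penalized likelihood selects $O(\log n)$ components for sub-Gaussian mixtures. Theorem 5 gives the exact first-order growth in model (1). A much heavier penalty, such as any higher power of $\log n$, leaves this growth unchanged.

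## 4. Discussion

The results are first-order limits. For example, the dense case with $\sigma^2=1.25$ and $\beta=0.2$ has $\kappa\approx0.145$, so $\kappa\log n\approx2$ at $n=10^6$. Lower-order terms will matter at such sample sizes, and we have not studied them.

We have no elementary expression for $\kappa$ at general parameter values. It can be obtained from the obstacle problem, or as the limit in Lemma 3(c). We have not addressed efficient computation of the infimum in (5).

Lemma 3 holds for every profile, but the reduction to it uses a single normal non-null component. Several components, or a random $\sigma$ as in section 6.3 of CJJ, would need a further argument.

## Appendix A: Proofs

We use $C$ for positive constants that do not depend on $n$, and $|E|$ for the area of a plane set or the size of a finite set. Fix $T\ge\alpha+2\sigma+2$, with $aT^2\ge1$ if $\sigma>1$. Put

$$U=[-T\sqrt{2L},\,T\sqrt{2L}],\qquad \|h\|_n=\sup_{x\in U}\frac{\sqrt n\,|h(x)|}{\sqrt{f_n(x)+1/n}} .$$

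Then $n\int_{U^c}f_n\to0$.

### A.1. Four lemmas

These lemmas are proved in Appendix B.

*Lemma 1.* For $h,b>0$ put $\xi_0=\operatorname{arsinh}\sqrt{b/a}$ and $\omega^2=h\tanh(\xi_0)/(b\xi_0)$. Suppose that a profile satisfies $d(s)\le h-b(s-s_0)^2$, with equality for $|s-s_0|\le\omega$. Then $u_d$ exists, $D_d$ is an ellipse and

$$\kappa_a(d)=\frac h{2\xi_0}=\frac{h}{\operatorname{arcosh}(1+2b/a)}.$$

*Lemma 2.* Let $d$ be a profile.

(a) The least element $u_d$ exists, $D_d$ is open and bounded, and $\kappa_a(d)$ is a non-decreasing function of $d_+$.

(b) For each $\zeta>0$ there are $\eta>0$ and a smooth, compactly supported $w\in\mathcal W(d+\eta)$ with $|\operatorname{supp}w|\le|D_d|+\zeta$.

(c) $\kappa_a(d+t)\to\kappa_a(d)$ as $t\to0$.

For $N>0$, let $\mathcal H_N$ be the Hilbert space of entire functions with norm and reproducing kernel

$$\|p\|^2=\frac{Na}{2\pi}\int_{\mathbb C}|p|^2e^{-Nay^2},\qquad K_N(z,z')=e^{-Na(z-\bar z')^2/4}.$$

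Multiplication by $e^{Naz^2/4}$ maps it isometrically onto the usual Fock space with weight $e^{-Na|z|^2/2}$, which verifies the kernel. For a profile $d$ and a finite $S\subset\mathbb R$, define

$$\Gamma_S=\big(e^{Nd(s)/2}K_N(s,s')\,e^{Nd(s')/2}\big)_{s,s'\in S},\qquad\det\Gamma_\emptyset=1.$$

*Lemma 3.* There is a set $S=S_N(d)\subset\{d\ge0\}$ that maximizes $\det\Gamma_S$ over finite sets of all sizes. It has the following properties.

(a) Every eigenvalue of $\Gamma_S$ is at least $1/|S|$.

(b) If $p\in\mathcal H_N$ vanishes on $S$, then $|p(s)|\le e^{-Nd(s)/2}\|p\|$ for all real $s$.

(c) $|S_N(d)|/N\to\kappa_a(d)$ as $N\to\infty$.

*Lemma 4.* The following hold for large $n$.

(a) Each $g\in\mathcal M_\infty\cup\{f_n\}$ is within $n^{-5}$ on $U$ of a polynomial of degree at most $CL$.

(b) If $g\in\mathcal M_\infty$ and $R=\|g-f_n\|_n\ge1$, then some bin $J\subset U$ satisfies

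$$\Big|\Big(n\int_Jg\Big)^{1/2}-\Big(n\int_Jf_n\Big)^{1/2}\Big|\ge\Big(1+\frac R{8L^3}\Big)^{1/2}-1.$$

For $\sigma>1$ put $b_t(s)=e^{-aL(s-t)^2}$. Since $a+\sigma^{-2}=1$, the function $\phi_\sigma(x-A_n)\,b_t(s)$ is a positive multiple of $\phi(x-\mu)$ for some $\mu$. The map $t\mapsto\mu$ is a bijection of $\mathbb R$.

### A.2. Proof of Theorem 1

By Lemma 2(c), choose $\eta\in(0,\frac12)$ with $\kappa_a(\delta+\eta)<c$. Let $N=2L+1$. Enlarge $S_N(\delta+\eta)$ by a grid of mesh $L^{-1/2}$ in $[-2T,2T]$, and by one more point if necessary, to obtain a set $S$ of even size $2m$. By Lemma 3(c), $m/L\to\kappa_a(\delta+\eta)$.

Let $\lambda$ be $\sqrt{aL/\pi}$ times Lebesgue measure on $[-2T,2T]$, and let $q_0(s)=\int b_t(s)\,\lambda(dt)$. Then $q_0\le1$ on $\mathbb R$, and $1-q_0(s)\le2e^{-aLT^2}\le2/n$ for $|s|\le T$.

We use the Markov–Krein theorem (Karlin and Studden, 1966, chapter II). It states that, given a Chebyshev system of $2m$ functions on a compact interval and a finite positive measure with infinite support there, some positive measure with at most $m$ atoms in the interval gives those functions the same integrals.

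The functions $t\mapsto b_t(s)$, $s\in S$, are distinct real exponentials times a common positive function, so they form a Chebyshev system. We obtain a positive measure $\lambda'$ with at most $m$ atoms such that $q=\int b_t\,\lambda'(dt)$ agrees with $q_0$ on $S$. As $q\le1$ at each grid point, the $\lambda'$-mass within $L^{-1/2}$ of that point is at most $e^a$. Hence the total mass of $\lambda'$ is at most $C\sqrt L$, and $0\le q\le C\sqrt L$ on $\mathbb R$.

Since $|b_t(z)|^2e^{-Nay^2}=\exp\{-2aL(s-t)^2-ay^2\}$, we have $\|b_t\|^2\le C\sqrt L$ in $\mathcal H_N$. Thus $\|q-q_0\|\le CL$, and Lemma 3(b) gives

$$|q(s)-1|\le CL\,n^{-\delta(s)-\eta}+2/n,\qquad|s|\le T. \tag{6}$$

The function $\tilde g(x)=(1-\varepsilon_n)\phi(x)+\varepsilon_n\phi_\sigma(x-A_n)\,q(s)$ is a positive combination of at most $m+1\le k$ unit-variance normal densities. Moreover

$$n\int\frac{(\tilde g-f_n)^2}{f_n}=\int\frac{n\varepsilon_n^2\phi_\sigma^2(x-A_n)}{f_n(x)}\{q(s)-1\}^2\,dx.$$

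By (3), (6) and $\delta\le\frac12$, the integral over $U$ is at most $n^{-2\eta+o(1)}$. The integral over $U^c$ is at most $CLn\int_{U^c}\phi_\sigma(x-A_n)\,dx=o(1/n)$.

By the Cauchy–Schwarz inequality, $|\int\tilde g-1|^2\le\int(\tilde g-f_n)^2/f_n$. So $g_n=\tilde g/\int\tilde g$ satisfies the stated bound. The $\chi^2$-divergence between the $n$-fold products is then at most $\exp(n^{-\eta})-1$, and their total variation distance tends to 0. ∎

### A.3. Proof of Theorem 2

Let $B$ be binomial with mean $\nu$. Chernoff's bound, with the fact that Kullback–Leibler divergence dominates squared Hellinger distance, gives $P(|\sqrt B-\sqrt\nu|>t)\le2e^{-t^2}$. Hence, under any density $g$,

$$P\Big\{\max_J\Big|\sqrt{N_J}-\Big(n\int_Jg\Big)^{1/2}\Big|>\sqrt L\Big\}\le 4L^4/n. \tag{7}$$

This controls the type I error for every $k\le\infty$. By (7) under $f_n$ and Lemma 4(b), the type II error tends to 0 provided that, for some $\gamma>0$ and all large $n$,

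$$\inf_{g\in\mathcal M_k}\|g-f_n\|_n\ge n^\gamma. \tag{8}$$

To prove (8), choose $\eta>0$ with $\kappa_a(\delta-\eta)>c$. Take $N=L$, $S=S_L(\delta-\eta)$ and $\Gamma=\Gamma_S$. For large $n$ we have $k+1<|S|\le CL$. For $g\in\mathcal M_k$, write

$$q(s)=\frac{g(x)-(1-\varepsilon_n)\phi(x)}{\varepsilon_n\phi_\sigma(x-A_n)}=\sum_{j=0}^kc_j\,b_{t_j}(s)$$

with real $c_j$. The identity

$$b_t\Big(\frac{s+s'}2\Big)K_L(s,s')=\sqrt{b_t(s)}\,\sqrt{b_t(s')}$$

shows that the matrix $M$ with entries $\Gamma_{ss'}\,q\{(s+s')/2\}$ has rank at most $k+1$. It is therefore singular. By Lemma 3(a), $M-\Gamma$ has operator norm at least $1/|S|$. So there are $s,s'\in S$, with midpoint $\bar s$, such that

$$\Gamma_{ss'}\,|q(\bar s)-1|\ge|S|^{-2}.$$

Both $\delta_1(s)-as^2$ and $\delta_2(s)-as^2$ are concave, the first having leading coefficient $-\frac12$. Hence $\delta(s)-as^2$ is concave, and

$$\tfrac12\{\delta(s)+\delta(s')\}-\tfrac a4(s-s')^2\le\delta(\bar s).$$

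This says that $\Gamma_{ss'}\le n^{\delta(\bar s)-\eta}$. By (3), at $x=\bar s\sqrt{2L}$,

$$\sqrt n\,|g(x)-f_n(x)|/\sqrt{f_n(x)}\ge n^{\eta-o(1)},$$

uniformly in $g$. Finally, $\bar s$ lies in the interval $\{\delta_2\ge\eta\}$, so $x\in U$ and $f_n(x)\ge1/n$. This proves (8) with $\gamma=\eta/2$. ∎

### A.4. Proof of Theorem 3

It suffices to prove (8) for $k=\infty$. If $g$ has mixing distribution $G$, the second difference of $g/\phi$ is

$$Q(x)=\frac g\phi(x+2)-2\frac g\phi(x+1)+\frac g\phi(x)=\int(e^\mu-1)^2e^{x\mu-\mu^2/2}\,G(d\mu).$$

By the Cauchy–Schwarz inequality,

$$Q(x+1)^2\le Q(x)\,Q(x+2). \tag{9}$$

Choose $s_0$ with $\delta(s_0)>0$ and $s_0\ne(s_0-\alpha)/\sigma^2$, and let $x=s_0\sqrt{2L}$. Put $\psi=\varepsilon_n\phi_\sigma(\cdot-A_n)/\phi$. Then $\log\psi$ is a quadratic with second derivative $1-\sigma^{-2}<0$, and its slope at $x$ tends to $+\infty$ or to $-\infty$.

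Suppose that, along a subsequence, some $g\in\mathcal M_\infty$ has $\|g-f_n\|_n\le n^{\delta(s_0)/2}$. The points $x,\dots,x+4$ lie in $U$, and $f_n\ge1/n$ there because $\delta_2(s_0)>0$. By (3), $g/\phi=1-\varepsilon_n+\{1+o(1)\}\psi$ at these points.

It follows that $Q(x+j)\sim\psi(x+j+j_0)$ for $j=0,1,2$, where $j_0=2$ for positive slope and $j_0=0$ for negative slope. Therefore

$$Q(x)\,Q(x+2)/Q(x+1)^2\to\exp(1-\sigma^{-2})<1,$$

which contradicts (9). ∎

### A.5. Proof of Theorem 4

For $\sigma<\sqrt2$ we have $\delta_1(s)=h-b(s-s_0)^2$, where

$$h=\frac{\alpha^2}{2-\sigma^2}+\frac12-\beta,\qquad b=\frac1{\sigma^2}-\frac12,\qquad s_0=\frac{2\alpha}{2-\sigma^2}.$$

Also $1+2b/a=1/(\sigma^2-1)$, and $\delta=\delta_1$ exactly where $s^2\le I(s)$. By Lemma 1,

$$\kappa=\frac h{\operatorname{arcosh}\{1/(\sigma^2-1)\}}\quad\text{if }h>0\text{ and }s^2\le I(s)\text{ for }|s-s_0|\le\omega. \tag{10}$$

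*Part (a).* Here $h=(r-\rho^*)/(2-\sigma^2)$. At $r=\rho^*$ we have $s_0<1$ and $I(s_0)=(1+s_0^2)/2>s_0^2$. As $r\downarrow\rho^*$ we have $\omega\to0$, so (10) applies.

*Part (c).* Here $s_0=0$, and the condition in (10) is $a\omega^2\le\beta$. Since $\omega^2\le h/b$ and $a+b=\frac12$, it holds whenever $\beta\ge a$.

*Part (b).* Let $\theta=\sqrt{1-\beta}/\sigma$, which lies in $(0,\frac12)$. At $\alpha=\sqrt{\rho^*}$ and $s=1$, both $\delta_1$ and $\delta_2$ vanish. Their gradients in $(s,\alpha)$ are $(1-2\theta,\,2\theta)$ and $(-\theta,\,\theta)$.

For this $\alpha$, we have $\delta(s)<0$ for all $s\ne1$. Indeed, $\delta_2<0$ for $|s|>1$. On $[-1,1)$, the function $\delta_1$ is negative because it is either concave with $\delta_1'(1)>0$, or convex with $\delta_1(-1)<0$.

As $r\downarrow\rho^*$, the set $\{\delta\ge0\}$ therefore shrinks to the point 1. The maximum of $\delta$ is at the nearby crossing point $s^*$ of $\delta_1$ and $\delta_2$. The implicit function theorem gives

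$$\delta^*\sim\frac\theta{1-\theta}\,(\sqrt r-\sqrt{\rho^*}).$$

With $t=|s-s^*|$, there are constants $c_1,c_2>0$ such that $(\delta^*-c_2t)_+\le\delta_+\le(\delta^*-c_1t)_+$. Hence, for any fixed $\eta\in(0,1)$,

$$\Big\{(1-\eta)\delta^*-\frac{c_2^2t^2}{4\eta\delta^*}\Big\}_+\le\delta_+\le\Big(\delta^*-\frac{c_1^2t^2}{\delta^*}\Big)_+ .$$

For both parabolas, $\operatorname{arcosh}(1+2b/a)\sim\log(1/\delta^*)$. Apply Lemmas 1 and 2(a), and then let $\eta\to0$. This gives $\kappa\sim\delta^*/\log(1/\delta^*)$, which is the claim. ∎

### A.6. Proof of Theorem 5

Let $\ell(g)=\sum_i\log\{g(X_i)/f_n(X_i)\}$. We need one more lemma from Appendix B.

*Lemma 5.* Let $\sigma>1$ and $L^5\le R=R_n\le n$. With probability tending to 1 under $f_n$, every $g\in\mathcal M_\infty$ has $\ell(g)\le CL\log R$, and every such $g$ with $\|g-f_n\|_n\ge2R$ has $\ell(g)\le-R/(CL^3)$.

Fix $\zeta>0$ and take $g_n$ from Theorem 1 with $c=\kappa+\zeta$. Since $E|e^{\ell(g_n)}-1|\to0$, we have $\ell(g_n)\to0$ in probability. So, with probability tending to 1,

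$$\max_k\Big(\sup_{\mathcal M_k}\ell-p_nk\Big)\ge-1-p_n(\kappa+\zeta)L=-n^{o(1)}. \tag{11}$$

For $k\ge(\kappa+2\zeta)L$, Lemma 5 with $R=L^5$ bounds the criterion by $CL\log L-p_n(\kappa+2\zeta)L$. This is below the bound in (11), because $p_n/\log L\to\infty$.

For $k\le(\kappa-\zeta)L$, use (8) with $\gamma<1$ and Lemma 5 with $R=n^\gamma/2$. The criterion is at most $-n^{\gamma/2}$, which is again below the bound in (11). ∎

## Appendix B

### B.1. Proof of Lemma 1

Take $s_0=0$ and use elliptic coordinates $z=\omega\cosh(\xi+i\vartheta)$, $\xi\ge0$. Set $u=0$ for $\xi\ge\xi_0$. For $\xi\le\xi_0$, set

$$u=\frac{a\omega^2}4\Big[\cosh2\xi-\cosh2\xi_0+2(\xi_0-\xi)\sinh2\xi_0-\{\cosh2(\xi_0-\xi)-1\}\cos2\vartheta\Big].$$

For $0<\xi<\xi_0$ we have $u_{\xi\xi}+u_{\vartheta\vartheta}=a\omega^2(\cosh2\xi-\cos2\vartheta)$, which says that $\Delta u=2a$. Both $u$ and its gradient vanish at $\xi=\xi_0$. By superadditivity of sinh on $[0,\infty)$,

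$$u_\xi=\frac{a\omega^2}2\{\sinh2\xi-\sinh2\xi_0+\sinh2(\xi_0-\xi)\cos2\vartheta\}\le0,$$

strictly for $0<\xi<\xi_0$. Thus $u>0$ exactly on the ellipse $\xi<\xi_0$. By Green's formula, the part of $\Delta u$ carried by the segment $\xi=0$ is non-positive. Hence $\Delta u\le2a$ on $\mathbb C$.

On that segment, $s=\omega\cos\vartheta$ and

$$u=a\omega^2\xi_0\sinh\xi_0\cosh\xi_0-as^2\sinh^2\xi_0=h-bs^2.$$

On the rest of the real line inside the ellipse, the $\xi$-derivative of $u-(h-bs^2)$ is $\frac12a\omega^2\sinh2\xi_0\,(\cosh2\xi-1)\ge0$. So $u\ge h-bs^2$ there, and $h-bs^2\le0$ beyond the ellipse. Therefore $u\in\mathcal W(d)$.

For any $w\in\mathcal W(d)$, the lower semicontinuous function $w-u$ is superharmonic in the ellipse minus the segment, and non-negative on the boundary of that set. By the minimum principle, $w\ge u$. So $u=u_d$. The area of the ellipse is $\pi\omega^2\sinh\xi_0\cosh\xi_0=\pi h/(a\xi_0)$. ∎

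### B.2. Proof of Lemma 2

*Part (a).* The set $\mathcal W(d)$ contains a constant. Let $u$ be the lower semicontinuous regularization of its infimum. By the fundamental convergence theorem, $u-ay^2$ is superharmonic and $u$ equals the infimum outside a polar set. A line with a polar set removed is not thin at any point of the line, so $u\ge d$ on all of $\mathbb R$. For both facts see Armitage and Gardiner (2001, chapters 5 and 7).

Thus $u$ is the least element, and $D_d$ is open. The set $\mathcal W(d)$ depends only on $d_+$ and shrinks as $d_+$ grows, which gives monotonicity. Comparison with a parabola in Lemma 1 shows that $D_d$ is bounded.

*Part (b).* We first check that $|\partial D_d|=0$. On a closed disc disjoint from $\mathbb R$, replace $u$ by its minimum with the harmonic extension of its boundary values. This gives another element of $\mathcal W(d)$, so minimality yields $\Delta u\ge0$ off $\mathbb R$. The same argument on small discs in $D_d\setminus\mathbb R$, using the solution of $\Delta v=2a$, yields $\Delta u=2a$ there.

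So, off $\mathbb R$, the function $u\geq 0$ has bounded Laplacian and solves the classical obstacle problem $\Delta u=2a\mathbf 1_{\{u>0\}}$. The free boundary of such a solution has Lebesgue measure zero (Petrosyan *et al.*, 2012, chapter 3). The real line also has area zero.

The compact set $E=\overline{D_d}\cup\{s\in\mathbb R:d(s)\ge-1\}$ therefore has area $|D_d|$. Take a smooth, compactly supported $\chi\ge0$ that equals 1 on an open neighbourhood $O$ of $E$ and has $|\operatorname{supp}\chi|\le|D_d|+\zeta$. Choose $\eta\in(0,1)$ with $\eta|\Delta\chi|\le a$.

A sufficiently fine mollification $\tilde u$ of $u$ is supported in $O$ and has $\Delta\tilde u\le2a$. By lower semicontinuity and compactness, it also satisfies $\tilde u\ge d-\eta$ on $\{d\ge-1\}$. Then $w=\tilde u+2\eta\chi$ has the required properties.

*Part (c).* Part (b) gives $|D_{d+t}|\le|D_d|+\zeta$ for $0<t\le\eta$. For $t>0$ we also have $u_{d-t}+t\in\mathcal W(d)$, so $D_{d-t}\supset\{u_d>t\}$. With monotonicity, these two facts give continuity. ∎

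### B.3. Proof of Lemma 3

Let $K^S$ be the reproducing kernel of the subspace of $\mathcal H_N$ that vanishes on $S$. The Schur complement formula gives, for real $s\notin S$,

$$\det\Gamma_{S\cup\{s\}}/\det\Gamma_S=e^{Nd(s)}K^S(s,s). \tag{12}$$

The quantity $K^S(s,s)$ is at most 1, and it does not increase as $S$ grows. Deleting a point with $d(s)<0$ thus increases the determinant, so we may work in the compact set $\{d\ge0\}$.

Split this set into finitely many cells, so small that (12) is at most $\frac12$ whenever $S$ meets the cell of $s$. Then $\det\Gamma_S\to0$ uniformly as $|S|\to\infty$. For each fixed size the determinant is continuous in the points, and vanishes when two coincide. So a maximizer exists.

*Parts (a) and (b).* Maximality bounds (12) by 1, which proves (b). It also gives

$$(\Gamma_S^{-1})_{ss}=\det\Gamma_{S\setminus\{s\}}/\det\Gamma_S\le1 .$$

Hence $\operatorname{tr}\Gamma_S^{-1}\le|S|$, which proves (a). By the monotonicity of $K^S$, we also have $\operatorname{tr}\Gamma_{S'}^{-1}\le|S'|$ for every $S'\subset S$.

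*Lower bound in (c).* Put $w_N(z)=ay^2-N^{-1}\log K^S(z,z)$. It is non-negative, because $K^S(z,z)\le K_N(z,z)=e^{Nay^2}$. The function $\log K^S(z,z)$ is subharmonic, being the logarithm of a sum of squared moduli of entire functions. By (b), $w_N\ge d$ on $\mathbb R$. Hence $w_N\in\mathcal W(d)$, and $w_N\ge u_d$.

The subspace vanishing on $S$ has codimension $|S|$, so

$$\frac{|S|}N=\frac a{2\pi}\int\{K_N(z,z)-K^S(z,z)\}e^{-Nay^2}=\frac a{2\pi}\int(1-e^{-Nw_N})\ge\frac a{2\pi}\int(1-e^{-Nu_d}).$$

The right-hand side tends to $\kappa_a(d)$.

*Upper bound in (c).* Take $w$ and $\eta$ from Lemma 2(b). Put $\Omega=\operatorname{supp}w$ and $v=ay^2-w$. Then $\Delta v$ is bounded and non-negative. Define an equivalent norm on $\mathcal H_N$, and its kernel density, by

$$\|p\|_v^2=\frac{Na}{2\pi}\int|p|^2e^{-Nv},\qquad B_N(z)=\sup_{p\neq0}\frac{|p(z)|^2e^{-Nv(z)}}{\int|p|^2e^{-Nv}}.$$

Uniformly in $z$, Taylor's formula gives

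$$v(z+\tau)=\operatorname{Re}P_z(\tau)+\tfrac14\Delta v(z)|\tau|^2+O(|\tau|^3),$$

where $P_z$ is a holomorphic quadratic. Fix $R>0$. Apply the sub-mean-value inequality to $|p(z+\tau)e^{-NP_z(\tau)/2}|^2$ on circles of radius at most $R/\sqrt N$. This yields

$$B_N(z)\,\frac\pi N\int_0^{R^2}e^{-t\Delta v(z)/4}\,dt\le1+o(1).$$

Since $x/(1-e^{-x})\le1+x$, we obtain, uniformly in $z$,

$$\frac{B_N(z)}N\le\{1+o(1)\}\Big\{\frac{\Delta v(z)}{4\pi}+\frac1{\pi R^2}\Big\}. \tag{13}$$

Let $S'\subset S$ have size $\min(|S|,\lfloor N^2\rfloor)$, and let $p$ lie in the span of $K_N(\cdot,s)$, $s\in S'$. Then $\|p\|^2=\mathbf p^*\Gamma_{S'}^{-1}\mathbf p$, where $\mathbf p$ has entries $e^{Nd(s)/2}p(s)$. On the real line $-v=w\ge d+\eta$, so (13) gives $e^{Nd(s)}|p(s)|^2\le Ce^{-N\eta}\|p\|_v^2$. Therefore

$$\|p\|^2\le CN^4e^{-N\eta}\|p\|_v^2 .$$

The two weights agree outside $\Omega$. Hence a fraction $1-o(1)$ of $\|p\|_v^2$ comes from $\Omega$, uniformly over this span. Summing over a $\|\cdot\|_v$-orthonormal basis of the span gives

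$$\{1-o(1)\}|S'|\le\int_\Omega B_N .$$

By (13), $|S'|=O(N)$, so $S'=S$ for large $N$. Also $\int_\Omega\Delta v=2a|\Omega|$, because $w$ is smooth and supported in $\Omega$. Letting $N\to\infty$ and then $R\to\infty$, we obtain

$$\limsup_{N\to\infty}|S|/N\le a(|D_d|+\zeta)/(2\pi).$$

As $\zeta$ is arbitrary, (c) follows. ∎

### B.4. Proof of Lemma 4

*Part (a).* Each of these densities is entire and bounded by $Ce^{C|z|^2}$. By Cauchy's estimates on the circle of radius $2T\sqrt{2L}$, its Taylor polynomial of degree $j$ has error at most $n^C2^{-j}$ on $U$.

*Part (b).* Let $x_0$ attain the supremum that defines $R$, and put $M=|g(x_0)-f_n(x_0)|$. Then $nM=R\sqrt{nf_n(x_0)+1}\ge1$. By part (a), take a polynomial $P$ of degree at most $CL$ within $2n^{-5}$ of $g-f_n$ on $U$.

Let $U'\subset U$ be an interval of length $L^{-1/2}$ containing $x_0$. Markov's inequality for polynomials gives $\max_{U'}|P'|\le CL^{5/2}\max_{U'}|P|$. So on a bin $J\subset U'$ next to the maximizer of $|P|$, the function $g-f_n$ has constant sign and modulus at least $M/8$.

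Write $\nu=n\int_Jf_n$ and $\nu'=n\int_Jg$. Since $|(\log f_n)'|\le C\sqrt L$ on $U$, we have $\nu\le CL^{-3}nf_n(x_0)\le nf_n(x_0)$. Hence

$$|\nu'-\nu|\ge R\sqrt{\nu+1}/(8L^3).$$

With $t=|\sqrt{\nu'}-\sqrt\nu|$, we also have $|\nu'-\nu|\le(2t+t^2)\sqrt{\nu+1}$. The claim follows. ∎

### B.5. Proof of Lemma 5

Write $f=f_n$, which lies in $\mathcal M_\infty$ because $\sigma>1$. Put

$$\tilde\ell(g)=\ell(g)-n\int_U(g-f),\qquad H(g)=n\int_U(\sqrt g-\sqrt f)^2 .$$

The function $\tilde\ell$ is concave, $\tilde\ell(f)=0$, and $\ell\le\tilde\ell+1$ for large $n$. Consider the convex set

$$\mathcal B=\{g\in\mathcal M_\infty:\ g\ge f/2,\ \|g-f\|_n\le R\}.$$

*A Lipschitz bound.* With probability tending to 1, all $X_i$ lie in $U$ and $\sum_i1/\{nf(X_i)\}\le L$. Indeed, the sum over observations in $U$ has mean $2T\sqrt{2L}$. On this event all observations lie in $V=\{x\in U:nf(x)\ge1/L\}$.

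Take an orthonormal basis $e_j$, in $L^2(V,dx/f)$, of the polynomials of degree at most $CL$. The variables

$$n^{-1/2}\Big\{\sum_i(e_j\mathbf 1_V/f)(X_i)-n\int_Ve_j\Big\}$$

have second moments at most 1. So their squares sum to at most $L^2$ with probability tending to 1. On the intersection of these events, every such polynomial $P$ satisfies

$$\Big|\sum_i\frac Pf(X_i)-n\int_VP\Big|\le L\Big(n\int_V\frac{P^2}f\Big)^{1/2}\le CL^2\|P\|_n. \tag{14}$$

For $g,g'\in\mathcal B$, the derivative of $\tilde\ell$ in the direction $h=g'-g$, at a point $\bar g$ of the segment joining them, is

$$\Big\{\sum_i\frac hf(X_i)-n\int_Vh\Big\}-n\int_{U\setminus V}h-\sum_i\frac{h(\bar g-f)}{f\bar g}(X_i).$$

In modulus, the first term is at most $CL^2\|h\|_n+o(1)$, by (14) and Lemma 4(a). The second is at most $C\sqrt L\,\|h\|_n$. The third is at most

$$2R\|h\|_n\sum_i\big[\{nf(X_i)\}^{-1}+\{nf(X_i)\}^{-2}\big]\le4L^2R\|h\|_n .$$

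Thus $|\tilde\ell(g)-\tilde\ell(g')|\le CL^2R\|g-g'\|_n+o(1)$ on $\mathcal B$.

*A union bound.* By Lemma 4(a) and the volume bound in dimension $O(L)$, the set $\mathcal B$ contains a net of mesh $1/(L^2R)$ with at most $\exp(CL\log R)$ elements. For each fixed $g$, the inequality $x^n\le e^{n(x-1)}$ gives

$$E\{e^{\tilde\ell(g)/2};\ \text{all }X_i\in U\}=\Big(\int_U\sqrt{gf}\Big)^n\exp\Big\{-\frac n2\int_U(g-f)\Big\}\le e^{-H(g)/2}.$$

Apply Markov's inequality at each net point, and then the Lipschitz bound. With probability tending to 1,

$$\tilde\ell(g)\le-H(g_0)+CL\log R\qquad\text{for all }g\in\mathcal B,$$

where $g_0$ is the nearest net point. If $\|g-f\|_n=R$, then Lemma 4(b) and the Cauchy–Schwarz inequality give $H(g_0)\ge R/(CL^3)$. This dominates $L\log R$, because $R\ge L^5$. So $\tilde\ell(g)\le-R/(CL^3)$ for such $g\in\mathcal B$.

*Extension by concavity.* For any $g\in\mathcal M_\infty$, let $t=\min(\frac12,\,R/\|g-f\|_n)$. Then $g_t=f+t(g-f)$ lies in $\mathcal B$, and $\tilde\ell(g)\le\tilde\ell(g_t)/t$. If $\|g-f\|_n\le2R$, then $t=\frac12$ and $\tilde\ell(g)\le CL\log R$. If $\|g-f\|_n\ge2R$, then $\|g_t-f\|_n=R$ and $\tilde\ell(g)\le-R/(CL^3)$. Since $\ell\le\tilde\ell+1$, the lemma follows. ∎
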